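\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\MSE}{\mathbf{MSE}}
\newcommand{\hp}[1]{\widehat{\pi}_n^{\,#1}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\Mst}{$\mathcal{M}(\pi,P)$}
\newcommand{\Mgen}{$\mathcal{M}(\mu,P)$}
\newcommand{\Deferred}[1]{\begin{proof}See Appendix~\ref{#1}.\end{proof}}

\title{Look-ahead estimators improve on the empirical measure\\ of a Markov chain at every order and every sample size}
\author{Claude}
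\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The look-ahead estimator of order $k$ of the invariant distribution of a Markov kernel $P$ is the empirical measure of $n$ observations multiplied by $P^k$.
For uniformly ergodic kernels on a countable space, Aza\"{\i}s, Henry and P\'echoux proved that its asymptotic mean squared error is at most that of the empirical measure if $k=1$ or if $P$ is reversible.
We prove that, for stationary data, the comparison holds for every $k\geq1$, every finite $n$ and every irreducible positive recurrent kernel.
The gain is at least $c(P)/n$, with an explicit constant that is positive unless the chain is a deterministic cycle.
The proof rests on a finite-horizon version of the commute time inequality.
The asymptotic comparison extends to all initial distributions, with no mixing assumption.
We also show that no ordering among the positive orders holds in general: their asymptotic errors can approximate any prescribed finite profile, up to scale.
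Finally, we obtain a comparison for each coordinate under every convex loss, which holds without correction in continuous time.
\end{abstract}

\begin{quote}\small
\textbf{AI Disclosure.} The results, proofs and text of this manuscript were produced by an AI system. No proof relies on numerical computation.
\end{quote}

\tableofcontents

\section{Introduction}

\subsection{Problem formulation}

Let $P$ be an irreducible positive recurrent transition kernel on a countable set $\X$, with invariant distribution $\pi$. We write $P(x|y)$ for the probability of a move from $y$ to $x$.
Suppose that $\pi$ is to be estimated from a trajectory $X_1,\dots,X_n$ of the chain.
If $P$ is known, as it is in Markov chain Monte Carlo (MCMC), one may use the empirical measure or any of the look-ahead estimators,
\[
 \hp{0}=\frac1n\sum_{i=1}^n\delta_{X_i},
 \qquad
 \hp{k}=\hp{0}P^k=\frac1n\sum_{i=1}^nP^k(\cdot|X_i),\quad k\geq1.
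\]
As in~\cite{AHP}, we assess an estimator $\widehat\pi_n$ by its mean squared error (MSE) and its asymptotic MSE,
\[
 \MSE(\widehat\pi_n)=\E\big[\|\widehat\pi_n-\pi\|_2^2\big],
 \qquad
 \MSE_\infty(\widehat\pi_n)=\limsup_{n\to\infty}n\,\MSE(\widehat\pi_n).
\]

The question is whether $\hp{k}$ should always be preferred to $\hp{0}$. Two natural arguments fail to settle it.
\begin{itemize}
\item One has $\hp{k}-\pi=(\hp{0}-\pi)P^k$. However, a Markov kernel, even a reversible one, can increase the Euclidean distance between two probability distributions~\cite[Proposition~2.7]{AHP}.
\item Each term $P^k(\cdot|X_i)$ is a conditional expectation of $\delta_{X_{i+k}}$. However, the conditioning changes with $i$, so Jensen's inequality does not control the covariances between terms.
\end{itemize}

\subsection{Look-ahead estimation}

Averaging conditional distributions along a simulated chain was popularised by Gelfand and Smith~\cite{GS}. The look-ahead form is studied in~\cite{HG}, and~\cite{RR} surveys the related constructions known as Rao--Blackwellisation.
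For Markovian data, conditioning can increase the variance~\cite{Geyer,LWK}, and most positive results use some structure of the sampler.
They cover two-component Gibbs samplers~\cite{LWK} and, for the asymptotic variance, reversible kernels~\cite{MW} and deterministic sweep Gibbs samplers~\cite{BZC}.

The closest work is that of Aza\"{\i}s, Henry and P\'echoux~\cite{AHP}.
For an aperiodic and uniformly ergodic kernel, their main result~\cite[Theorem~2.6]{AHP} has three parts:
\begin{itemize}
\item $\MSE_\infty(\hp{1})\leq\MSE_\infty(\hp{0})$;
\item $k\mapsto\MSE_\infty(\hp{k})$ is non-increasing if $P$ is reversible;
\item $\MSE_\infty(\hp{2})>\MSE_\infty(\hp{1})$ for a certain kernel on three states.
\end{itemize}
This does not decide whether an estimator of order $k\geq2$ can be worse than the empirical one. Nor does it give a comparison at a fixed sample size, even for $k=1$. We know of no later work on either question.

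\subsection{Contribution}

Our main result, Theorem~\ref{thm:main}, answers both. For stationary data and every irreducible positive recurrent kernel,
\[
 \MSE(\hp{k})\leq\MSE(\hp{0})-\frac{c(P)}{n}
 \qquad\text{for all }n\geq1\text{ and }k\geq1.
\]
The constant $c(P)$ is explicit, and it vanishes only for deterministic cycles. Reversibility, aperiodicity and uniform ergodicity are not assumed. For a lazy chain, the gain is at least as large as it would be with independent observations.

We borrow from~\cite[Appendix~A.4]{AHP} the idea of writing the gain as a sum over pairs of states and symmetrising it. In that paper, each pair is then handled by the fact that the mean commute time between two states is at least the mean return time to either of them.
We first extend the decomposition to all orders and all sample sizes (Lemma~\ref{lem:identity}). Mean hitting times are then replaced by truncated sums, for which the required inequality is false term by term.
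The main step is to prove it after Ces\`aro averaging, at every horizon (Proposition~\ref{prop:commute}). This is done by writing a generating function as a sum of products of series with non-negative coefficients.

Section~\ref{sec:theory} also contains three extensions.
Theorem~\ref{thm:weights} allows any kernel commuting with $P$ in place of $P^k$, and weights $\pi(x)^{-\alpha}$ with $0\leq\alpha\leq1$ in the loss.
Theorem~\ref{thm:nonstationary} treats arbitrary initial distributions.
Theorem~\ref{thm:convex} and Corollary~\ref{cor:continuous} compare single coordinates under all convex losses, by a separate argument.

Section~\ref{sec:cycle} shows the limits of these results. Theorem~\ref{thm:profile} implies that, for $k\neq l$, the inequality $\MSE_\infty(\hp{l})\leq\MSE_\infty(\hp{k})$ holds for all kernels if and only if $k=0$. For $k\geq1$ it fails even up to a constant factor. Proposition~\ref{prop:sharp} shows that the range $0\leq\alpha\leq1$ is exact.

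\section{Mean squared error of look-ahead estimators}
\label{sec:theory}

This section states the comparison results. Apart from two short arguments, the proofs are in Appendix~\ref{app:theory}.

\subsection{Decomposition of the gain over pairs of states}

The only standing assumption is that $P$ is irreducible and positive recurrent.
We keep the labels of~\cite{AHP} for the observation schemes. Under \Mgen{} the data form a chain with kernel $P$ and $X_1$ has law $\mu$, and \Mst{} is the stationary case.
When necessary, the law of $X_1$ appears as a subscript, as in $\E_\mu$ or $\MSE_\mu$. Sums over $x\neq z$ run over ordered pairs.

Let $Q$ be a transition kernel such that $PQ=QP$, and set $\hp{Q}=\hp{0}Q$. Since $\pi Q$ is invariant for $P$, we have $\pi Q=\pi$. The main example is $Q=P^k$. Define
\[
 w_Q^\mu(x,z)=\sum_{y\in\X}\mu(y)Q(x|y)Q(z|y),
 \qquad w_k=w_{P^k}^\pi.
\]
These are symmetric probability distributions on $\X^2$. For $m\geq0$ and $n\geq1$, define also
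\[
 d_m(x,z)=\sum_{j=0}^m\big\{P^j(x|x)-P^j(x|z)\big\},
 \qquad
 h_n(x,z)=\frac1n\sum_{m=0}^{n-1}d_m(x,z).
\]

\begin{lemma}[\Mgen]\label{lem:identity}
Let $Q$ commute with $P$ and put $\mu_i=\mu P^{i-1}$. For $x\in\X$ and $n\geq1$, we have $\E_\mu[\hp{Q}(x)]=\E_{\mu Q}[\hp{0}(x)]$ and
\[
 \Var_{\mu Q}\big(\hp{0}(x)\big)-\Var_\mu\big(\hp{Q}(x)\big)
 =\frac1{n^2}\sum_{i=1}^n\ \sum_{z:\,z\neq x}w_Q^{\mu_i}(x,z)\big\{2d_{n-i}(x,z)-1\big\}.
\]
\end{lemma}
\Deferred{app:identity}

For stationary data, this reads
\begin{equation}\label{eq:coordinate}
 \Var\big(\hp{0}(x)\big)-\Var\big(\hp{Q}(x)\big)
 =\frac1n\sum_{z:\,z\neq x}w_Q^\pi(x,z)\big\{2h_n(x,z)-1\big\}.
\end{equation}
As $|h_n|\leq n$, we may sum over $x$ and symmetrise. With $g_n(x,z)=h_n(x,z)+h_n(z,x)-1$, we obtain
\begin{equation}\label{eq:gain}
 \MSE(\hp{0})-\MSE(\hp{Q})=\frac1n\sum_{x\neq z}w_Q^\pi(x,z)\,g_n(x,z).
\end{equation}
The next result shows that every term of this sum is non-negative. It involves the quantity
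\[
 \kappa(x,z)=\sum_{y\in\X}\pi(y)\min\big\{P(x|y),P(z|y)\big\}.
\]

\begin{proposition}\label{prop:commute}
Let $x\neq z$ and $n\geq1$.
\begin{enumerate}
\item[(a)] We have $d_m(x,z)\geq0$ for all $m\geq0$, and $h_n(x,z)\geq\pi(x)$.
\item[(b)] We have
\[
 \frac{h_n(x,z)}{\pi(x)}+\frac{h_n(z,x)}{\pi(z)}\geq\max\Big\{\frac1{\pi(x)},\frac1{\pi(z)}\Big\}.
\]
\item[(c)] We have $g_n(x,z)\geq\kappa(x,z)/2$.
\item[(d)] If $P(x|x)\geq\varepsilon$ and $P(z|z)\geq\varepsilon$ for some $\varepsilon\in[0,1/2]$, then $g_n(x,z)\geq\varepsilon/(1-\varepsilon)$.
\end{enumerate}
\end{proposition}
\Deferred{app:commute}

As $n\to\infty$, the ratio $h_n(x,z)/\pi(x)$ tends to the mean hitting time of $x$ from $z$, so (b) becomes the commute time inequality used in~\cite{AHP}.
The averaging over $m$ is needed: on the deterministic cycle of length two, $d_1(x,z)=d_1(z,x)=0$.

\subsection{Estimation from stationary data}

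We can now state the main theorem. Set
\[
 c(P)=\frac12\sum_{x\neq z}\kappa(x,z)\sum_{y\in\X}\pi(y)^2P(x|y)P(z|y).
\]

\begin{theorem}[\Mst]\label{thm:main}
For all $n\geq1$ and $k\geq1$,
\begin{equation}\label{eq:main}
 \MSE(\hp{0})-\MSE(\hp{k})
 \geq\frac1{2n}\sum_{x\neq z}w_k(x,z)\kappa(x,z)
 \geq\frac{c(P)}n.
\end{equation}
We have $c(P)>0$ unless $P$ is a cyclic permutation of a finite set, in which case the two errors are equal.
If moreover $P(x|x)\geq\varepsilon$ for all $x$, with $\varepsilon\in[0,1/2]$, then
\begin{equation}\label{eq:lazy}
 \MSE(\hp{0})-\MSE(\hp{k})
 \geq\frac{\varepsilon}{1-\varepsilon}\times\frac1n\Big(1-\sum_{x,y\in\X}\pi(y)P^k(x|y)^2\Big).
\end{equation}
\end{theorem}

\begin{proof}
The first inequality of~\eqref{eq:main} follows from~\eqref{eq:gain} and Proposition~\ref{prop:commute}(c).
For the second one, decompose on the last step and keep the diagonal terms:
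\[
 P^k(x|u)P^k(z|u)\geq\sum_yP^{k-1}(y|u)^2P(x|y)P(z|y).
\]
By Jensen's inequality, $\sum_u\pi(u)P^{k-1}(y|u)^2\geq\pi(y)^2$. Therefore $w_k(x,z)\geq\sum_y\pi(y)^2P(x|y)P(z|y)$, as required.

If some row of $P$ charges two distinct states, this pair contributes a positive term to $c(P)$.
Otherwise $P$ is deterministic, hence a cyclic permutation by irreducibility. Multiplication by $P^k$ then only permutes the coordinates of $\hp{0}-\pi$.

Finally, \eqref{eq:lazy} follows from~\eqref{eq:gain} and Proposition~\ref{prop:commute}(d), because $\sum_{x\neq z}w_k(x,z)=1-\sum_xw_k(x,x)$.
\end{proof}

\begin{remark}
The second factor in~\eqref{eq:lazy} is the gain obtained from $n$ independent observations of law $\pi$~\cite[Proposition~2.3]{AHP}. Taking $\varepsilon=1/2$, a lazy chain gains at least as much as an independent sample.
The factor $\varepsilon/(1-\varepsilon)$ is optimal. Indeed, for the symmetric two-state chain with holding probability $\varepsilon>0$, one has $d_m(x,z)=\sum_{j=0}^m(2\varepsilon-1)^j$, so that $g_n(x,z)\to\varepsilon/(1-\varepsilon)$.
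\end{remark}

One may wish to give more importance to states of small probability. For $\alpha\in\mathbb R$, let
\[
 \MSE^{(\alpha)}(\widehat\pi_n)=\sum_{x\in\X}\pi(x)^{-\alpha}\,\E\big[(\widehat\pi_n(x)-\pi(x))^2\big]\in[0,+\infty].
\]
The value $\alpha=0$ gives the MSE. The value $\alpha=1$ gives the expected chi-square divergence, for which the comparison follows from data processing.

\begin{theorem}[\Mst]\label{thm:weights}
For every transition kernel $Q$ commuting with $P$, every $n\geq1$ and every $\alpha\in[0,1]$,
\[
 \MSE^{(\alpha)}(\hp{Q})\leq\MSE^{(\alpha)}(\hp{0}).
\]
\end{theorem}
\Deferred{app:weights}

For completeness, we note that the monotonicity in $k$ proved in~\cite{AHP} also holds at fixed $n$, and for all normal kernels. This is only a variant of the operator arguments used in the reversible case~\cite{AHP,MW}.

\begin{proposition}[\Mst]\label{prop:normal}
Assume that $P$ commutes with its adjoint $P^*$ in $L^2(\pi)$. For every $n\geq1$ and $f\in L^2(\pi)$, the variance of $\hp{k}(f)=\sum_x\hp{k}(x)f(x)$ is non-increasing in $k$. Hence so is $\MSE(\hp{k})$.
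\end{proposition}

\begin{proof}
The self-adjoint operator $H=nI+\sum_{j=1}^{n-1}(n-j)(P^j+P^{*j})$ satisfies $\langle u,Hu\rangle_\pi=\E[(\sum_{i=1}^nu(X_i))^2]\geq0$.
It commutes with $P$, and so does $H^{1/2}$. Thus $\|H^{1/2}Pu\|_\pi=\|PH^{1/2}u\|_\pi\leq\|H^{1/2}u\|_\pi$. Apply this to $u=P^kf-\pi(f)$.
\end{proof}

\subsection{Estimation from non-stationary data}

When $X_1$ has an arbitrary law $\mu$, the estimator $\hp{k}$ has the same bias as the empirical measure of $X_{k+1},\dots,X_{k+n}$, whose error is $\MSE_{\mu P^k}(\hp{0})$.
The next theorem compares these two estimators after summation over the sample size. It also gives the asymptotic comparison with $\hp{0}$ itself.

\begin{theorem}[\Mgen]\label{thm:nonstationary}
For every initial distribution $\mu$ and all $k\geq1$ and $N\geq1$,
\begin{equation}\label{eq:cumulative}
 \sum_{n=1}^Nn^2\,\MSE_\mu(\hp{k})\leq\sum_{n=1}^Nn^2\,\MSE_{\mu P^k}(\hp{0}).
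\end{equation}
Moreover, with both estimators computed from the chain started at $\mu$, the following inequality holds in $[0,+\infty]$:
\begin{equation}\label{eq:asymptotic}
 \MSE_\infty(\hp{k})+c(P)\leq\MSE_\infty(\hp{0}).
\end{equation}
\end{theorem}
\Deferred{app:nonstationary}

\begin{remark}
Without stationarity, there is no general comparison at a single sample size. Take $\X=\{1,2,3\}$, $\mu=\delta_1$ and $n=2$, and let $\eta\to0$ in the following examples.
\begin{itemize}
\item Let $P(2|1)=1$, $P(3|2)=\eta=1-P(2|2)$ and $P(1|3)=\eta^2=1-P(3|3)$. Then $\pi\to\delta_3$, so that $\MSE_\mu(\hp{0})\to3/2$ while $\MSE_\mu(\hp{1})\to2$.
\item Let $P(2|1)=P(3|1)=1/2$, $P(3|2)=1$ and $P(1|3)=\eta=1-P(2|3)$. Then $\pi\to(0,1/2,1/2)$, so that $\MSE_{\mu P}(\hp{0})\to0$ while $\MSE_\mu(\hp{1})\to1/8$. Hence~\eqref{eq:cumulative} does not hold term by term.
\end{itemize}
\end{remark}

\subsection{Estimation of a single probability}

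The sum over states matters in Theorem~\ref{thm:main}, since the variance of a given coordinate can increase (Proposition~\ref{prop:sharp}).
A comparison for each coordinate, valid for every convex loss, is recovered if the visits are given exponential weights.
Let $E_1,E_2,\dots$ be independent exponential variables of mean $1$, independent of the chain, and set
\[
 \widetilde\pi_n(x)=\frac1n\sum_{i=1}^nE_i\,\ind{X_i=x}.
\]
Up to normalisation, these are the weights of Rubin's Bayesian bootstrap~\cite{Rubin}.

\begin{theorem}[\Mgen]\label{thm:convex}
Let $Q$ commute with $P$. For every $x\in\X$, $n\geq1$ and convex $\varphi:\mathbb R\to\mathbb R$,
\[
 \E_\mu\big[\varphi(\hp{Q}(x))\big]
 \leq\E_\mu\Big[\varphi\Big(\frac1n\sum_{i=1}^nE_i\,Q(x|X_i)\Big)\Big]
 \leq\E_{\mu Q}\big[\varphi(\widetilde\pi_n(x))\big].
\]
In particular, for stationary data,
\begin{equation}\label{eq:pointwise}
 \Var\big(\hp{k}(x)\big)\leq\Var\big(\hp{0}(x)\big)+\frac{\pi(x)}n.
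\end{equation}
\end{theorem}
\Deferred{app:convex}

In continuous time the weights average out. One obtains the conclusion of the Rao--Blackwell theorem for each coordinate.

\begin{corollary}\label{cor:continuous}
Let $(Z_t)_{t\geq0}$ be a non-explosive, irreducible and positive recurrent Markov jump process on $\X$, with semigroup $(P_t)$ and any initial distribution. For all $r,T>0$, $x\in\X$ and convex $\varphi:\mathbb R\to\mathbb R$,
\[
 \E\Big[\varphi\Big(\frac1T\int_0^TP_r(x|Z_t)\,dt\Big)\Big]
 \leq\E\Big[\varphi\Big(\frac1T\int_r^{r+T}\ind{Z_t=x}\,dt\Big)\Big].
\]
\end{corollary}
\Deferred{app:continuous}

For a stationary jump process, the look-ahead step therefore never increases the risk $\E\|\cdot-\,\pi\|_p^p$, for any $p\geq1$ and any horizon.

\section{Look-ahead estimation on a cycle with holding}
\label{sec:cycle}

This section shows which parts of Section~\ref{sec:theory} cannot be strengthened. All the kernels considered are finite, irreducible and aperiodic, so they also satisfy the assumptions of~\cite{AHP}. The data are stationary, and we write $\sigma_k^2(x)=\lim_nn\Var(\hp{k}(x))$.

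\subsection{The model}

Let $L\geq2$ and let $p_j\in[0,1)$, $j\in\mathbb Z/L\mathbb Z$, be numbers that are not all zero. Consider the kernel
\[
 R(j|j)=p_j,\qquad R(j-1|j)=1-p_j.
\]
Its invariant distribution is $\nu(j)=1/\{S(1-p_j)\}$, where $S=\sum_j1/(1-p_j)$. The three-state counterexample of~\cite[Appendix~A.4.3]{AHP} belongs to this family.

\begin{lemma}\label{lem:cycle}
For the kernel $R$, the asymptotic variance of $\hp{k}(x)$ is
\[
 s_k^2(x)=\frac1S\sum_j\frac{p_j}{(1-p_j)^2}\big\{R^k(x|j)-\nu(x)\big\}^2,\qquad k\geq0.
\]
\end{lemma}
\Deferred{app:cycle}

\subsection{Optimality of the comparisons}

Theorem~\ref{thm:main} places all positive orders below order $0$. Among themselves, they can be arranged in any way.

\begin{theorem}[\Mst]\label{thm:profile}
Let $K\geq1$, $v_1,\dots,v_K>0$ and $\delta>0$. There exist an irreducible aperiodic kernel on a finite set and a constant $C>0$ such that
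\[
 \big|C\,\MSE_\infty(\hp{k})-v_k\big|\leq\delta,\qquad1\leq k\leq K.
\]
In particular, for distinct $k,l\geq1$, the ratio $\MSE_\infty(\hp{l})/\MSE_\infty(\hp{k})$ is unbounded over such kernels.
\end{theorem}
\Deferred{app:profile}

By Theorem~\ref{thm:main}, the ratio is then unbounded for $l=0$ as well. The last result concerns the choice of the loss.

\begin{proposition}[\Mst]\label{prop:sharp}
Fix $k\geq1$.
\begin{enumerate}
\item[(a)] For every $\alpha\notin[0,1]$, there is a finite irreducible aperiodic kernel such that $\MSE^{(\alpha)}(\hp{k})>\MSE^{(\alpha)}(\hp{0})$ for all large $n$.
\item[(b)] The supremum of $\{\sigma_k^2(x)-\sigma_0^2(x)\}/\pi(x)$, over such kernels and their states, equals $1$. The last term of~\eqref{eq:pointwise} therefore has the best possible constant.
\end{enumerate}
\end{proposition}
\Deferred{app:sharp}

\appendix

\section{Proofs of Section~\ref{sec:theory}}
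\label{app:theory}

In this appendix, $(\xi_t)_{t\geq0}$ is a chain with kernel $P$, started at $\xi_0=y$ under $\Prob^y$, and $T_x=\inf\{t\geq0:\xi_t=x\}$.
We use first entrance decompositions and their generating functions, which are classical~\cite{Chung}. We also use the following standard properties of an irreducible positive recurrent chain of period $q$:
\begin{itemize}
\item $\E^z[T_x]<\infty$ for all $x$ and $z$;
\item $P^{jq}(x|x)\to q\pi(x)$ as $j\to\infty$, and $P^j(x|x)=0$ if $q$ does not divide $j$;
\item $n^{-1}\sum_{i=1}^n\mu P^{i-1}\to\pi$ in total variation, for every $\mu$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:identity}}
\label{app:identity}

Write $w^{(i)}=w_Q^{\mu_i}$. By commutation, the law of $X_i$ under $\Prob_{\mu Q}$ is $\mu QP^{i-1}=\mu_iQ$. This gives the equality of the means.

For $j\geq0$, the Markov property and the relation $P^jQ=QP^j$ yield
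\[
 \E_\mu\big[Q(x|X_i)Q(x|X_{i+j})\big]
 =\sum_y\mu_i(y)Q(x|y)\sum_zQ(z|y)P^j(x|z)
 =\sum_zw^{(i)}(x,z)P^j(x|z).
\]
Since $\sum_zw^{(i)}(x,z)=(\mu_iQ)(x)$, we also have
\[
 \Prob_{\mu Q}(X_i=x,\,X_{i+j}=x)=\sum_zw^{(i)}(x,z)P^j(x|x).
\]
The second quantity minus the first one is $\sum_{z\neq x}w^{(i)}(x,z)\{P^j(x|x)-P^j(x|z)\}$, and the term in braces equals $1$ for $j=0$.
The lemma follows by expanding both second moments with the identity
\[
 \Big(\sum_{i=1}^na_i\Big)^2=\sum_{i=1}^n\Big(2\sum_{j=0}^{n-i}a_ia_{i+j}-a_i^2\Big).
\]

\subsection{Proof of Proposition~\ref{prop:commute}}
\label{app:commute}

\subsubsection{The first entrance decomposition}

The strong Markov property at $T_x$ gives $\sum_{j=0}^mP^j(x|z)=\sum_{j=0}^mP^j(x|x)\,\Prob^z(T_x\leq m-j)$. Hence, for $z\neq x$,
\begin{equation}\label{eq:entrance}
 d_m(x,z)=\sum_{j=0}^mP^j(x|x)\,\Prob^z(T_x>m-j)\geq P^m(x|x)\geq0.
\end{equation}
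In particular, $\sum_{m<n}P^m(x|x)\geq\sum_{m<n}P^m(x|y)$ for every $y$. Averaging over $y$ with respect to $\pi$ gives $\sum_{m<n}P^m(x|x)\geq n\pi(x)$. Together with~\eqref{eq:entrance}, this proves (a).

\subsubsection{A generating function identity}

Let $\tau=\inf\{t\geq1:\xi_t\in\{x,z\}\}$, which is almost surely finite. We work with formal power series in $s$. Define
\[
\begin{aligned}
 a&=\E^x[s^\tau;\,\xi_\tau=x],& b&=\E^x[s^\tau;\,\xi_\tau=z],& A&=1-a-b,\\
 \tilde a&=\E^z[s^\tau;\,\xi_\tau=z],&\tilde b&=\E^z[s^\tau;\,\xi_\tau=x],&\tilde A&=1-\tilde a-\tilde b.
\end{aligned}
\]
The series $a,b,\tilde a,\tilde b$ have non-negative coefficients and no constant term.
Let $G_{uv}=\sum_{j\geq0}P^j(v|u)s^j$. Cutting a path at its successive visits to $\{x,z\}$, we find
\[
 \begin{pmatrix}G_{xx}&G_{xz}\\G_{zx}&G_{zz}\end{pmatrix}
 =\sum_{l\geq0}\begin{pmatrix}a&b\\\tilde b&\tilde a\end{pmatrix}^{l}
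 =\frac1\Delta\begin{pmatrix}1-\tilde a&b\\\tilde b&1-a\end{pmatrix},
\]
where
\[
 \Delta=(1-a)(1-\tilde a)-b\tilde b=A\tilde A+A\tilde b+\tilde Ab.
\]
Thus $G_{xx}-G_{zx}=\tilde A/\Delta$ and $G_{zz}-G_{xz}=A/\Delta$. Dividing a series by $1-s$ replaces its coefficients by their partial sums, so
\[
 \sum_{n\geq1}nh_n(x,z)s^{n-1}=\frac{\tilde A}{(1-s)^2\Delta},
 \qquad
 \sum_{n\geq1}nh_n(z,x)s^{n-1}=\frac{A}{(1-s)^2\Delta}.
\]
For real numbers $\lambda,\tilde\lambda$ and $\theta$, the second expression of $\Delta$ now gives
\begin{multline}\label{eq:factorisation}
 \sum_{n\geq1}n\big\{\lambda h_n(x,z)+\tilde\lambda h_n(z,x)-1\big\}s^{n-1}
 =\frac{\lambda\tilde A+\tilde\lambda A-\Delta}{(1-s)^2\Delta}\\
 =\frac1\Delta\left[\frac{\tilde A}{1-s}\cdot\frac{\lambda-b-\theta A}{1-s}
 +\frac{A}{1-s}\cdot\frac{\tilde\lambda-\tilde b-(1-\theta)\tilde A}{1-s}\right].
\end{multline}
Three of the factors always have non-negative coefficients:
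\[
 \frac1\Delta=\frac{G_{xx}}{1-\tilde a},\qquad
 \frac A{1-s}=\sum_{m\geq0}\Prob^x(\tau>m)s^m,\qquad
 \frac{\tilde A}{1-s}=\sum_{m\geq0}\Prob^z(\tau>m)s^m.
\]
The two remaining factors have non-negative coefficients if, for all $m\geq0$,
\begin{equation}\label{eq:conditions}
\begin{aligned}
 \lambda&\geq\Prob^x(\tau\leq m,\ \xi_\tau=z)+\theta\,\Prob^x(\tau>m),\\
 \tilde\lambda&\geq\Prob^z(\tau\leq m,\ \xi_\tau=x)+(1-\theta)\,\Prob^z(\tau>m).
\end{aligned}
\end{equation}
By~\eqref{eq:factorisation}, conditions~\eqref{eq:conditions} therefore imply that $\lambda h_n(x,z)+\tilde\lambda h_n(z,x)\geq1$ for every $n\geq1$.

\subsubsection{Choice of the parameters}

To prove (d), take $\theta=1/2$ and $\lambda=\tilde\lambda=1-\varepsilon$.
For $m=0$, conditions~\eqref{eq:conditions} read $1-\varepsilon\geq1/2$.
For $m\geq1$, the events $\{\tau\leq m,\ \xi_\tau=z\}$, $\{\tau>m\}$ and $\{\xi_1=x\}$ are pairwise disjoint, and the last one has $\Prob^x$-probability at least $\varepsilon$. This gives the first condition, and the second one is symmetric.
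Hence $(1-\varepsilon)\{g_n(x,z)+1\}\geq1$, which is (d).

Next, let $r=\Prob^x(\xi_\tau=x)$ and $\tilde r=\Prob^z(\xi_\tau=z)$. Conditions~\eqref{eq:conditions} hold for $\theta=0$, $\lambda=1-r$ and $\tilde\lambda=1$. This gives the first of the inequalities
\begin{equation}\label{eq:key}
 (1-r)h_n(x,z)+h_n(z,x)\geq1,
 \qquad
 h_n(x,z)+(1-\tilde r)h_n(z,x)\geq1,
\end{equation}
and the second one follows by exchanging $x$ and $z$.

It remains to estimate $r$ and $\tilde r$. Consider the stationary chain $(\xi_t)_{t\in\mathbb Z}$, and let $W$ be the last state of $\{x,z\}$ that it occupies at a time $t\leq0$. It is well defined because the reversed chain is irreducible and recurrent.
Decomposing on the time of that visit, we get, for $u,v\in\{x,z\}$,
\[
 \Prob(W=u,\ \xi_1=v)=\sum_{t\geq0}\pi(u)\,\Prob^u(\tau=t+1,\ \xi_\tau=v)=\pi(u)\,\Prob^u(\xi_\tau=v).
\]

Taking $v=x$ and summing over $u$ gives $\pi(x)=\pi(x)r+\pi(z)(1-\tilde r)$. Hence $1-r\leq\pi(z)/\pi(x)$ and $1-\tilde r\leq\pi(x)/\pi(z)$. Since $h_n\geq0$, inserting these bounds in~\eqref{eq:key} proves (b).

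Summing instead over $u=v$ and using the Markov property at time $0$, we obtain
\[
 \pi(x)r+\pi(z)\tilde r=\Prob(\xi_1=W)=\E\big[P(W|\xi_0)\big]\geq\kappa(x,z).
\]
By~\eqref{eq:key} and (a), we have $g_n(x,z)\geq r\,h_n(x,z)\geq\pi(x)r$, and likewise $g_n(x,z)\geq\pi(z)\tilde r$. Averaging these two bounds proves (c).

\subsection{Proof of Theorem~\ref{thm:weights}}
\label{app:weights}

We have $\Var(\hp{0}(x))\geq\pi(x)/n-\pi(x)^2$ and $\sum_x\pi(x)^{2-\alpha}\leq1$. Thus, if $\sum_x\pi(x)^{1-\alpha}=+\infty$, then $\MSE^{(\alpha)}(\hp{0})=+\infty$ and the claim is trivial.

Assume that $\sum_x\pi(x)^{1-\alpha}<+\infty$. Both estimators of $\pi(x)$ are unbiased with values in $[0,1]$. Their variances are therefore at most $\pi(x)$, and both risks are finite.
Multiply~\eqref{eq:coordinate} by $\pi(x)^{-\alpha}$ and sum over $x$. The double series converges absolutely, because $|h_n|\leq n$ and $\sum_zw_Q^\pi(x,z)=\pi(x)$.

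Consider an unordered pair $\{x,z\}$, labelled so that $\rho=\pi(z)/\pi(x)\geq1$. Its contribution is $n^{-1}w_Q^\pi(x,z)\pi(z)^{-\alpha}\ell(\rho^\alpha)$, where
\[
 \ell(t)=t\{2h_n(x,z)-1\}+2h_n(z,x)-1.
\]
By Proposition~\ref{prop:commute}(c), $\ell(1)=2g_n(x,z)\geq0$. By Proposition~\ref{prop:commute}(b), $\rho h_n(x,z)+h_n(z,x)\geq\rho$, so that $\ell(\rho)\geq\rho-1\geq0$.
Since $\ell$ is affine and $\rho^\alpha\in[1,\rho]$, every contribution is non-negative.

\subsection{Proof of Theorem~\ref{thm:nonstationary}}
\label{app:nonstationary}

Put $w^{(i)}=w_{P^k}^{\mu_i}$ and $D_n=n^2\{\MSE_{\mu P^k}(\hp{0})-\MSE_\mu(\hp{k})\}$. By Lemma~\ref{lem:identity} the biases cancel, and symmetrisation gives
\begin{equation}\label{eq:Dn}
 D_n=\sum_{x\neq z}\sum_{i=1}^nw^{(i)}(x,z)\big\{d_{n-i}(x,z)+d_{n-i}(z,x)-1\big\}.
\end{equation}
Summing over $n$ for each fixed $i$, we find
\[
 \sum_{n=1}^ND_n=\sum_{x\neq z}\sum_{i=1}^Nw^{(i)}(x,z)\,(N-i+1)\,g_{N-i+1}(x,z).
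\]
This is non-negative by Proposition~\ref{prop:commute}(c), which proves~\eqref{eq:cumulative}.

We turn to~\eqref{eq:asymptotic}. The Ces\`aro means of $(\mu_i)$ converge to $\pi$ in total variation, so
\begin{equation}\label{eq:cesaro}
 \frac1n\sum_{i=1}^nw^{(i)}\longrightarrow w_k\quad\text{in }\ell^1(\X^2).
\end{equation}
Let $x\neq z$ be such that $w_k(x,z)>0$. Both states are reachable in $k$ steps from a common state, so they lie in the same cyclic class. Thus $T_x$ is a multiple of the period under $\Prob^z$. By~\eqref{eq:entrance} and dominated convergence,
\[
 d_m(x,z)=\E^z\Big[\sum_{j=\max(0,\,m-T_x+1)}^mP^j(x|x)\Big]
 \longrightarrow d_\infty(x,z):=\pi(x)\E^z[T_x].
\]
The means $h_n(x,z)$ have the same limit. Hence $d_\infty(x,z)+d_\infty(z,x)-1\geq\kappa(x,z)/2$ by Proposition~\ref{prop:commute}(c).
As $0\leq w^{(i)}\leq1$, we also deduce from~\eqref{eq:cesaro} that
\[
 \frac1n\sum_{i=1}^nw^{(i)}(x,z)\,d_{n-i}(x,z)\longrightarrow w_k(x,z)\,d_\infty(x,z).
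\]

Divide~\eqref{eq:Dn} by $n$. The terms containing $d_{n-i}$ are non-negative, so we may discard those with $w_k(x,z)=0$ and apply Fatou's lemma to the others. The contribution of the constant $-1$ converges to $-\sum_{x\neq z}w_k(x,z)$ by~\eqref{eq:cesaro}. Using the second inequality of~\eqref{eq:main}, we conclude that
\[
 \liminf_{n\to\infty}\frac{D_n}n\geq\frac12\sum_{x\neq z}w_k(x,z)\kappa(x,z)\geq c(P).
\]
Consequently, $\limsup_nn\,\MSE_\mu(\hp{k})+c(P)\leq\limsup_nn\,\MSE_{\mu P^k}(\hp{0})$.

Finally, the empirical measures of $X_1,\dots,X_n$ and of $X_{k+1},\dots,X_{k+n}$ are at Euclidean distance at most $2k/n$. By Minkowski's inequality,
\[
 \Big|\sqrt{n\,\MSE_{\mu P^k}(\hp{0})}-\sqrt{n\,\MSE_\mu(\hp{0})}\Big|\leq\frac{2k}{\sqrt n}.
\]
The two upper limits thus coincide in $[0,+\infty]$, and~\eqref{eq:asymptotic} follows.

\subsection{Proof of Theorem~\ref{thm:convex}}
\label{app:convex}

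The first inequality is Jensen's inequality, conditionally on the chain.

For the second one, absorb the factor $1/n$ into $\varphi$.
A convex function on $\mathbb R$ is an increasing limit of Lipschitz convex functions, and each of these is a uniform limit of its mollifications. We may therefore assume that $\varphi$ is convex and of class $\mathcal C^1$, with a bounded derivative.

Let $f(y)=Q(x|y)$. For $n\geq0$, $y\in\X$ and $t\in\mathbb R$, define
\[
 u_n(y,t)=\E_{\delta_y}\Big[\varphi\Big(t+\sum_{i=1}^nE_i\ind{X_i=x}\Big)\Big],
 \qquad
 V_n(y,t)=\E_{\delta_y}\Big[\varphi\Big(t+\sum_{i=1}^nE_if(X_i)\Big)\Big].
\]
Kernels act on the first variable, and we set $U_n=Qu_n$, that is, $U_n(y,t)=\sum_zQ(z|y)u_n(z,t)$.
All these functions are $\mathcal C^1$ in $t$, with uniformly bounded derivatives.
It suffices to prove that $V_n\leq U_n$, since we can then take $t=0$ and integrate with respect to $\mu$. We use two facts.

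First, if $\psi$ is $\mathcal C^1$ with a bounded derivative and $\beta\geq0$, integration by parts gives
\begin{equation}\label{eq:parts}
 \E\big[(\psi-\beta\psi')(t+\beta E_1)\big]=\psi(t).
\end{equation}

Second, the number of visits to $x$ among $X_1,\dots,X_n$ is stochastically largest when $X_1=x$, by the strong Markov property at the first visit.
Given this number, $\sum_iE_i\ind{X_i=x}$ is a sum of that many independent exponential variables. As $\varphi'$ is non-decreasing, we get $\partial_tu_n(z,t)\leq\partial_tu_n(x,t)$ for all $z$. Hence
\begin{equation}\label{eq:maximum}
 \partial_tU_n(y,t)\leq\partial_tu_n(x,t)\qquad\text{for all }y\in\X.
\end{equation}

Now let $n\geq1$. By the Markov property, $u_n(z,t)=(Pu_{n-1})(z,t)$ for $z\neq x$, and $u_n(x,t)=\E[(Pu_{n-1})(x,t+E_1)]$. Applying~\eqref{eq:parts} with $\beta=1$ and $\psi=(Pu_{n-1})(x,\cdot)$, we can write both relations as
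\[
 (Pu_{n-1})(z,t)=u_n(z,t)-\ind{z=x}\,\partial_tu_n(x,t).
\]
Apply $Q$ to both sides, then use $QP=PQ$ and~\eqref{eq:maximum}:
\[
 (PU_{n-1})(y,t)=U_n(y,t)-f(y)\,\partial_tu_n(x,t)\leq U_n(y,t)-f(y)\,\partial_tU_n(y,t).
\]
We have $V_0=U_0$. If $V_{n-1}\leq U_{n-1}$, then
\[
\begin{aligned}
 V_n(y,t)&=\E\big[(PV_{n-1})(y,t+f(y)E_1)\big]\\
 &\leq\E\big[\big(U_n-f(y)\,\partial_tU_n\big)(y,t+f(y)E_1)\big]=U_n(y,t),
\end{aligned}
\]
by~\eqref{eq:parts} with $\beta=f(y)$. This completes the induction.

To obtain~\eqref{eq:pointwise}, take $\mu=\pi$, $Q=P^k$ and $\varphi(t)=(t-\pi(x))^2$ in the theorem. Conditioning on the chain shows that $\Var(\widetilde\pi_n(x))=\Var(\hp{0}(x))+\pi(x)/n$.

\subsection{Proof of Corollary~\ref{cor:continuous}}
\label{app:continuous}

By monotone convergence, we may assume that $\varphi$ is Lipschitz. Let $\mu$ be the law of $Z_0$. Apply Theorem~\ref{thm:convex} to the chain $X_i=Z_{(i-1)T/n}$, with $P=P_{T/n}$ and $Q=P_r$.

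For $f:\X\to[0,1]$, the variable $n^{-1}\sum_{i=1}^n(E_i-1)f(X_i)$ has second moment at most $1/n$.
The process has finitely many jumps in $[0,T]$, so the Riemann sums $n^{-1}\sum_{i=1}^nf(X_i)$ converge to $T^{-1}\int_0^Tf(Z_t)\,dt$ almost surely and boundedly.
Thus $n^{-1}\sum_{i=1}^nE_if(X_i)$ converges to the same integral in $L^1$, for any initial distribution.

Letting $n\to\infty$, we bound the left-hand side of the corollary by $\E_{\mu P_r}[\varphi(T^{-1}\int_0^T\ind{Z_t=x}\,dt)]$. This equals the right-hand side, by the Markov property at time $r$.

\section{Proofs of Section~\ref{sec:cycle}}

\subsection{Proof of Lemma~\ref{lem:cycle}}
\label{app:cycle}

Let $f(j)=R^k(x|j)-\nu(x)$. The Poisson equation $u-Ru=f$ reads $u(j)-u(j-1)=f(j)/(1-p_j)$. It has a solution on the cycle, because these increments sum to $S\,\nu(f)=0$.

The sum $\sum_{i=1}^nf(X_i)$ differs by a bounded term from the martingale $\sum_{i=1}^n\{u(X_{i+1})-Ru(X_i)\}$. Its asymptotic variance is therefore the variance of one increment, namely
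\[
 \sum_j\nu(j)\,p_j(1-p_j)\,\{u(j)-u(j-1)\}^2=\frac1S\sum_j\frac{p_j}{(1-p_j)^2}f(j)^2.
\]

\subsection{Proof of Theorem~\ref{thm:profile}}
\label{app:profile}

We first realise the profile at the single state $0$, and then make the other states negligible.

Take $L>K$ and a small $\eta>0$. Put $p_j=\eta v_j$ for $1\leq j\leq K$, and $p_j=0$ otherwise.
As $\eta\to0$, we have $S\to L$, $\nu(0)\to1/L$ and $R^k(0|j)\to\ind{j=k}$. With the convention $v_0=0$, Lemma~\ref{lem:cycle} gives, for $0\leq k\leq K$,
\begin{equation}\label{eq:profile}
 \lim_{\eta\to0}\frac L\eta\,s_k^2(0)
 =\sum_{j=1}^Kv_j\Big(\ind{j=k}-\frac1L\Big)^2
 =v_k\Big(1-\frac2L\Big)+\frac1{L^2}\sum_{j=1}^Kv_j.
\end{equation}
Choose $L$ large, then $\eta$ small, so that $C=L/\eta$ satisfies $|Cs_k^2(0)-v_k|\leq\delta/2$ for $0\leq k\leq K$.

Now split each state other than $0$ into $M$ copies. Let $M_0=1$ and $M_j=M$ for $j\neq0$. On $\X=\{(j,u):1\leq u\leq M_j\}$, define
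\[
 P\big((j',u')\,|\,(j,u)\big)=\frac{R(j'|j)}{M_{j'}}.
\]
This kernel is irreducible and aperiodic, with $\pi(j,u)=\nu(j)/M_j$.
In the stationary chain, the first coordinates form a stationary chain with kernel $R$. Given these, the second coordinates are independent and uniform.

For $k\geq1$, we have $P^k((j',u')|(j,u))=R^k(j'|j)/M_{j'}$. For $k=0$, the number of visits to $(j,u)$ is binomial given the first coordinates. It follows that
\begin{equation}\label{eq:split}
 \sigma_k^2(j,u)=\frac{s_k^2(j)}{M_j^2}+\ind{k=0}\,\nu(j)\,\frac{M_j-1}{M_j^2}.
\end{equation}
Thus, for $k\geq1$,
\[
 \MSE_\infty(\hp{k})=s_k^2(0)+\frac1M\sum_{j\neq0}s_k^2(j),
\]
and the theorem follows by taking $M$ large.

\subsection{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

On a finite space, $n\,\MSE^{(\alpha)}(\hp{l})$ converges to $V_l^{(\alpha)}=\sum_x\pi(x)^{-\alpha}\sigma_l^2(x)$. For (a), it is therefore enough to find a kernel such that $V_k^{(\alpha)}>V_0^{(\alpha)}$.

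\subsubsection{Negative exponents}

Let $\alpha<0$ and use the construction of Appendix~\ref{app:profile} with $K=k$ and $v_1=\dots=v_k=1$. By~\eqref{eq:profile}, we can fix $L$ and $\eta$ such that $s_k^2(0)>s_0^2(0)$.
By~\eqref{eq:split}, the states $(j,u)$ with $j\neq0$ contribute $O(M^{\alpha})$ in total to $V_0^{(\alpha)}$ and to $V_k^{(\alpha)}$.
Hence $V_k^{(\alpha)}-V_0^{(\alpha)}\to\nu(0)^{-\alpha}\{s_k^2(0)-s_0^2(0)\}>0$ as $M\to\infty$.

\subsubsection{Exponents larger than one}

Let $\alpha>1$ and take $P=R$, with $L>k$, $p_0=p\in(0,1)$ and $p_j=0$ for $j\neq0$. Lemma~\ref{lem:cycle} gives
\begin{equation}\label{eq:single}
 \sigma_l^2(x)=\frac{p}{S(1-p)^2}\big\{R^l(x|0)-\nu(x)\big\}^2.
\end{equation}
Here $R^k(0|0)=p^k$, and $R^k(-i|0)=(1-p)p^{k-i}$ for $1\leq i\leq k$.
The normalised weight $\{S\nu(x)\}^{-\alpha}$ equals $(1-p)^\alpha$ at $x=0$, and $1$ elsewhere.
As $L\to\infty$ with $p$ fixed, $\|\nu\|_2\to0$, and so
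\[
 \frac{V_k^{(\alpha)}}{V_0^{(\alpha)}}\longrightarrow
 \frac{(1-p)^\alpha p^{2k}+(1-p)^2\sum_{i=0}^{k-1}p^{2i}}{(1-p)^\alpha}
 =p^{2k}+(1-p^{2k})\,\frac{(1-p)^{1-\alpha}}{1+p}.
\]
The limit exceeds $1$ as soon as $(1-p)^{1-\alpha}>2$, which holds for $p$ close to $1$. This completes the proof of (a).

\subsubsection{A single coordinate}

For the same kernel and $x=-1$, we have $\pi(x)=1/S$. By~\eqref{eq:single}, as $L\to\infty$,
\[
 \frac{\sigma_k^2(x)-\sigma_0^2(x)}{\pi(x)}
 =\frac p{(1-p)^2}\left[\Big((1-p)p^{k-1}-\frac1S\Big)^2-\frac1{S^2}\right]
 \longrightarrow p^{2k-1}.
\]
Letting $p\to1$ shows that the supremum in (b) is at least $1$. It is at most $1$ by~\eqref{eq:pointwise}.

\end{document}
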